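\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,mathtools}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE\bf Model Order Reduction of Interconnected Linear Systems via Mean-Exact Complex Random Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model order reduction introduces an error that is inherited by the networks and feedback loops in which the reduced order model (ROM) is used. We show that this error can be removed in the mean if the ROM is random and may have complex coefficients and a feedthrough term. For every stable linear full order model (FOM) with Hankel singular values $\sigma_i$ and every $\eps>0$, we construct a random ROM with the following properties: (1) every sample is stable and within $\eps$ of the FOM in the $\mathcal H_\infty$ norm, (2) every sample has order at most $1+C\sum_i\sigma_i/(\sigma_i+\eps)$, which is optimal up to the large universal constant $C$, (3) in every linear time-invariant interconnection, stable or not, that remains well posed under errors of size $\eps$, the expected output is exactly the output obtained with the FOMs, and (4) in robustly stable interconnections, the errors of independently reduced subsystems add in quadrature. The distribution of the ROM does not depend on the interconnection. A variant whose order is bounded only in expectation covers time-varying interconnections. We also show that complex coefficients cannot be avoided.
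\end{abstract}

\section{Introduction}\label{sec:intro}
Models of power grids, flexible structures and other large systems are assembled from components. A component is often reduced once and then used with controllers and neighbors that were unknown at the time of reduction. Existing theory bounds the error that this causes in the assembled model. In this work, we determine, up to a constant factor, how many states a component needs for that error to have mean zero in all such environments at once.

\subsection{Literature Review}
We group earlier work by the property that it provides.
\begin{enumerate}
\item \textbf{Small Error:} Balanced truncation to order $r$ has error at most $2\sum_{i>r}\sigma_i$, and no model of order $r$ has error below $\sigma_{r+1}$ \cite{glover}. For scalar systems, results of Pekarskii \cite{pekarskii} and Peller \cite{peller} bound the best error by a constant times $r^{-1}\sum_i\sigma_i$.

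\item \textbf{Compositionality:} Structure-preserving balancing is studied in \cite{sandberg}. Janssen et al.\ \cite{janssen} convert subsystem errors into a network error by robust performance analysis; see \cite{zhang} for a recent application. Bajaj, Beck and Gupta \cite{bajaj} use the $(\gamma,\delta)$-similarity of \cite{pirastehzad} for the same purpose. Their bound for arbitrary interconnections needs small-gain conditions, and they ask for improved bounds. All of these methods leave a systematic error.

\item \textbf{Closed-Loop Guarantees:} The gap metric \cite{georgiou} and the framework of \cite{bajaj} limit the change in closed-loop behavior when a ROM is exchanged for the FOM.

\item \textbf{Absence of Bias:} Multifidelity estimators \cite{peherstorfer} and randomized multilevel estimators \cite{rhee} remove the bias of approximate simulations, and are the closest to our aim. They combine runs of the assembled system with signed weights, and they must sometimes run the FOM or models of arbitrarily high fidelity. Our main construction is local to a component, uses probability weights, and has a fixed cap on the order.
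\end{enumerate}

\subsection{Motivation}
The ROM of \cite{bajaj} is kept accurate by a driving input computed from the state of the FOM, which must therefore run alongside it. We ask whether the full order response of a network can be recovered from low-order components alone.

It is natural to try a random ROM whose error $\Delta$ has mean zero. Feedback defeats this idea, since a scalar loop turns $\Delta$ into
\[
\Delta(1-\kappa\Delta)^{-1}=\Delta+\kappa\Delta^2+\kappa^2\Delta^3+\cdots .
\]
Every power of $\Delta$ must have mean zero. A nonzero real random variable cannot achieve this, but a complex one with uniform phase does. Such distributions are the representing measures of function theory \cite{gamelin}, and complex noise plays a similar role in the simulation of open quantum systems \cite{stockburger}. The difficulty is to obtain the property at all frequencies while keeping every sample accurate and of low order.

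\subsection{Contributions}
For a stable FOM with transfer matrix $G$, let
\begin{equation}\label{eq:d}
d_\eps(G)\coloneqq\sum_i\frac{\sigma_i}{\sigma_i+\eps}.
\end{equation}
We construct a random stable complex ROM, with error at most $\eps$, which:
\begin{enumerate}
\item has order at most $1+Cd_\eps(G)$, where $C$ does not depend on the numbers of states, inputs and outputs, while $d_\eps(G)$ is a lower bound;
\item gives the exact expected output in every linear time-invariant (LTI) interconnection that remains well posed under errors of size $\eps$, with no stability assumption;
\item gives root-mean-square error $O(N^{-1/2})$, at fixed order per subsystem, for averaged outputs of $N$ subsystems under a row- and column-sum gain condition, which real ROMs chosen without knowledge of the network cannot do;
\item extends to unstable plants, for all controllers with stability margin above $\eps$; and
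\item can also match prescribed moments in the open right half-plane.
\end{enumerate}

Section~\ref{sec:prelim} states the problem and Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:net} and~\ref{sec:loop} treat interconnections and closed loops. Section~\ref{sec:add} relates the construction to standard methods, and Section~\ref{sec:end} discusses its limitations.

\textit{Notation:} For a matrix $M$, we write $|M|$, $|M|_1$ and $|M|_2$ for its spectral, trace and Frobenius norms. The closed right half-plane, including $\infty$, is $\Cp$. The space $\mathcal R$ consists of the stable proper rational matrices with complex coefficients, of a size given by the context, with norm $\|\cdot\|_\infty$. The order (McMillan degree) is $\deg$, and $\mathcal B_r\coloneqq\{g\in\mathcal R:\|g\|_\infty\le1,\ \deg g\le r\}$. Signals carry the $\mathcal L_2$ norm $\|\cdot\|$, and initial states are zero. Polynomials never involve complex conjugates. A continuous polynomial on $\mathcal R$ is a constant plus finitely many terms $b(g,\dots,g)$, with $b$ a bounded complex multilinear form.

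\section{Preliminaries and Problem Statement}\label{sec:prelim}
\subsection{Preliminaries}
\subsubsection{Hankel Operators}
The substitution $z=(1-s)/(1+s)$ maps $\Cp$ onto the closed unit disc. It preserves the order, the $\mathcal H_\infty$ norm and the Hankel singular values \cite{glover}. We use $z$ in all constructions. For $F=\sum_{k\ge0}F_kz^k\in\mathcal R$, the Hankel operator $\Gamma_F=[F_{i+j+1}]_{i,j\ge0}$ has rank $\deg F$, norm at most $\|F\|_\infty$, and singular values $\sigma_i(F)$. We write $\nu(F)\coloneqq\sum_i\sigma_i(F)$.

We use optimal Hankel norm approximation \cite{glover} in the following form. For every $G\in\mathcal R$ and $k\ge0$, there is $G^{(k)}\in\mathcal R$ of order at most $k$ with $\sigma_1(G-G^{(k)})\le\sigma_{k+1}(G)$.

\subsubsection{First-Order Atoms}
For $|w|<1$, let
\[
a_w(z)\coloneqq\frac{(1-|w|^2)z}{1-\bar wz}.
\]
Then $\deg a_w=1$, $\nu(a_w)=1$ and $\|a_w\|_\infty\le2$. Let $\mathrm dA$ be normalized area on the disc and let $\mathcal DF(w)\coloneqq(wF(w))''$. The next lemma is a matrix form of results in \cite{peller,coifman,bonsall}; see also \cite{shah}. Appendix~\ref{app:atoms} contains a proof.

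\begin{lemma}\label{lem:atoms}
Every $F\in\mathcal R$ satisfies
\begin{gather}
F(z)=F(0)+\int\mathcal DF(w)\,a_w(z)\,\mathrm dA(w),\label{eq:rep}\\
\int|\mathcal DF|_1\,\mathrm dA\le\tfrac8\pi\nu(F),\quad
\int|F'|_2^2\,\mathrm dA=\sum_i\sigma_i(F)^2.\label{eq:besov}
\end{gather}
Moreover, $F=F(0)+\sum_j\lambda_ja_{w_j}u_jv_j^*$ for at most countably many points $w_j$, unit vectors $u_j,v_j$ and weights $\lambda_j>0$ with $\sum_j\lambda_j\le3\nu(F)$.
\end{lemma}

\subsection{Problem Statement}
\begin{problem}\label{prob}
Given $G\in\mathcal R$ and $\eps>0$, find a random $\hat G\in\mathcal R$ such that:
\begin{enumerate}
\item $\|\hat G-G\|_\infty\le\eps$ for every sample;
\item exchanging $G$ for $\hat G$ in an LTI interconnection that remains well posed under such errors does not change the expected output;
\item the order of $\hat G$ is as small as possible.
\end{enumerate}
\end{problem}

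Disturbances are counted among the inputs of $G$. A complex network is simulated in real arithmetic with twice as many states. For a real FOM network and a real input, one keeps the real part of the output.

\section{Mean-Exact Model Order Reduction}\label{sec:main}
\begin{definition}
An \emph{$\eps$-ROM} of $G\in\mathcal R$ is a random $\hat G\in\mathcal R$ with $\|\hat G-G\|_\infty\le\eps$ for every sample. It is \emph{mean-exact} if
\[
\E\,q(\hat G(s))=q(G(s))
\]
for every $s\in\Cp$ and every polynomial $q$ in the matrix entries. It is \emph{strongly mean-exact} if $\E\,q(\hat G)=q(G)$ for every continuous polynomial $q$ on $\mathcal R$.
\end{definition}

The strong notion also covers products of values at different frequencies. Section~\ref{sec:net} shows that mean-exactness gives property (2) of Problem~\ref{prob}. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every $\eps>0$, every $G\in\mathcal R$ has
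\begin{enumerate}
\item[(a)] a mean-exact $\eps$-ROM with $\deg\hat G\le1+Cd_\eps(G)$ for every sample;
\item[(b)] a strongly mean-exact $\eps$-ROM with $\E\deg\hat G\le Cd_\eps(G)$.
\end{enumerate}
\end{theorem}

Before proving it, we show that both bounds are optimal and that (a) and (b) cannot be merged.

\begin{theorem}\label{thm:lower}
If an $\eps$-ROM of $G$ satisfies $\E\hat G=G$, then $\E\deg\hat G\ge d_\eps(G)$. If it is strongly mean-exact, then for every $k\le\deg G$,
\[
\mathbb P(\deg\hat G\ge k)\ge\prod_{i\le k}\frac{\sigma_i}{\sigma_i+\eps}.
\]
\end{theorem}
\begin{proof}
Write $\Gamma_G=USV^*$, with isometries $U,V$ and $S=\diag(\sigma_i)$. Put
\[
Z=(S+\eps I)^{-1/2}U^*\Gamma_{\hat G}V(S+\eps I)^{-1/2}.
\]
For vectors $x,y$,
\begin{align*}
|x^*U^*\Gamma_{\hat G}Vy|&\le|S^{1/2}x|\,|S^{1/2}y|+\eps|x|\,|y|\\
&\le|(S+\eps I)^{1/2}x|\,|(S+\eps I)^{1/2}y|.
\end{align*}
Thus $|Z|\le1$, and so $|\tr Z|\le\rank Z\le\deg\hat G$. The first claim follows from $\E\tr Z=d_\eps(G)$.

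The leading $k\times k$ minor of $Z$ is a continuous polynomial in $\hat G$. It has modulus at most one and vanishes when $\deg\hat G<k$. Under strong mean-exactness, its mean is the stated product.
\end{proof}

The proof of Theorem~\ref{thm:main} has three steps. We first subtract a low-order system, so that the remaining atoms are spread over many directions. We then delete most atoms at random without changing any moment, which gives (b). Finally, we replace the rare samples of high order by first-order systems, which gives (a).

\subsection{Spreading the Atoms}
The fixed point below is a stationary version of the shrinkage step in Liberty's Frequent Directions algorithm \cite{liberty}.

\begin{lemma}\label{lem:spread}
Let $F=\sum_{j=1}^J\lambda_ja_{w_j}u_jv_j^*$, with unit vectors $u_j,v_j$ and positive weights of sum $\Lambda$. Then
\[
F=F^\circ+L\Big(\sum_{j=1}^Ja_{w_j}\xi_j\eta_j^*\Big)R,
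\]
where $L,R\in\mathcal B_\Lambda$, the system $F^\circ\in\mathcal R$ has order at most $2\Lambda$, and each of $\sum_j\xi_j\xi_j^*$ and $\sum_j\eta_j\eta_j^*$ has norm at most $1$ and trace at most $\Lambda$.
\end{lemma}
\begin{proof}
Let $A=\diag(\bar w_j)$ and $D=I-A^*A$. Let $U$ have columns $\sqrt{\lambda_j}u_j$ and let $V$ have rows $\sqrt{\lambda_j}v_j^*$. Then $F=zU(I-zA)^{-1}DV$.

Taking the positive part of a Hermitian matrix is the Frobenius projection onto the positive semidefinite cone. Since $|A|<1$, the map $X\mapsto(A^*XA+U^*U-I)_+$ is a strict contraction and has a fixed point $X\succeq0$. Let $Y=A^*XA+U^*U$ and $\Xi=(Y-X)^{1/2}$. The eigenvalues of $\Xi^2$ are those of $Y$ capped at one. Hence $|\Xi|\le1$ and
\[
\rank X\le\tr\Xi^2=\Lambda-\tr(X-A^*XA)\le\Lambda .
\]

Write $X=\Pi^*\Pi$, where $\Pi$ has $\rank X$ rows. Since $|\Pi Ax|^2+|Ux|^2=|\Pi x|^2+|\Xi x|^2$ for all $x$, some contraction satisfies
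\[
\begin{bmatrix}A_1&B_1\\C_1&D_1\end{bmatrix}
\begin{bmatrix}\Pi\\\Xi\end{bmatrix}=
\begin{bmatrix}\Pi A\\U\end{bmatrix}.
\]
Its transfer function $L=D_1+zC_1(I-zA_1)^{-1}B_1$ is rational and contractive in the disc, so $L\in\mathcal B_\Lambda$. Let $P=C_1(I-zA_1)^{-1}\Pi$. The identity $zB_1\Xi=(I-zA_1)\Pi-\Pi(I-zA)$ gives
\[
U(I-zA)^{-1}=P+L\,\Xi(I-zA)^{-1}.
\]
Applying the same argument to $V^\top$ and transposing gives
\[
(I-zA)^{-1}V=\tilde P+(I-zA)^{-1}HR,
\]
with $R\in\mathcal B_\Lambda$, $\deg(z\tilde P)\le\Lambda$, $|H|\le1$ and $|H|_2^2\le\Lambda$. Since $D$ commutes with $A$,
\[
F=\begin{bmatrix}zPDV&L\end{bmatrix}
\begin{bmatrix}I\\\Xi Dz\tilde P\end{bmatrix}
+L\,\Xi\diag(a_{w_j})HR .
\]
Call the first term $F^\circ$. Each of its factors has order at most $\Lambda$, and it is stable because the other two terms are. Take for $\xi_j$ the columns of $\Xi$ and for $\eta_j^*$ the rows of $H$.
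\end{proof}

\subsection{Deleting Atoms without Changing Moments}
For $0<t<1$, the Poisson kernel $P_t(\omega)=(1-t^2)/|\omega-t|^2$ on the unit circle is at least $\frac{1-t}{1+t}$. Define a law $\mathcal Z_t$ as follows. It gives mass $\frac{1-t}{1+t}$ to $\zeta=0$. The remaining mass lies on the points $\zeta=\omega/t$, with density $P_t(\omega)-\frac{1-t}{1+t}$ relative to normalized arc length. Let $\mathcal Z_1$ be the point mass at $1$. Since $\int\omega^kP_t=t^k$, for $0<t\le1$ and all $k\ge0$,
\begin{equation}\label{eq:zeta}
\E\zeta^k=1,\qquad|\zeta|\in\{0,1/t\},\qquad\mathbb P(\zeta\ne0)=\tfrac{2t}{1+t}.
\end{equation}
Thus $\zeta$ has all the moments of the constant $1$, although it is usually zero when $t$ is small.

We choose $t$ adaptively by the barrier method of \cite{bss}, in the randomized online form of \cite{cohen}. The new elements are the law $\mathcal Z_t$ and the tail estimate in (iii). The proof is in Appendix~\ref{app:sample}.

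\begin{lemma}\label{lem:sample}
Let $b_1,b_2,\dots$ be a finite or infinite sequence of nonzero vectors in a finite-dimensional space, with $\sum_jb_jb_j^*\preceq I$ and $\sum_j|b_j|^2\le\Lambda$. There are complex random variables $\zeta_j$, each of them bounded, such that:
\begin{enumerate}
\item[(i)] every monomial in the $\zeta_j$ has mean one;
\item[(ii)] $\sum_j|\zeta_j|b_jb_j^*\preceq5I$ for every sample;
\item[(iii)] the number $\chi$ of nonzero $\zeta_j$ satisfies $\E\chi\le24\Lambda$ and $\E[\chi\mathbf 1_{\chi>48\Lambda}]\le445$.
\end{enumerate}
\end{lemma}

\subsection{Removing the Samples of High Order}
The coordinates of the tensor power $M^{\otimes k}$ are the monomials of degree $k$ in the entries of $M$. We say that $F^{\otimes k}$ has \emph{mass at most $\beta$ over $\mathcal B_r$} if some complex measure $\mu$ on $\mathcal B_r$, of total variation $\|\mu\|\le\beta$, satisfies
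\[
F(z)^{\otimes k}=\int g(z)^{\otimes k}\,\mathrm d\mu(g),\qquad|z|\le1 .
\]
All factors here are evaluated at the same frequency. This allows one factor to carry all of the dynamics.

\begin{lemma}\label{lem:one}
If $F\in\mathcal R$ and $\|F\|_\infty\le1$, then $F^{\otimes k}$ has mass at most $1+17^k\nu(F)$ over $\mathcal B_1$, for every $k\ge1$.
\end{lemma}
\begin{proof}
Let $g_1\vee\dots\vee g_k$ be the tensor product averaged over all orderings. Apply \eqref{eq:rep} to each coordinate of $F^{\otimes k}$. The constant term $F(0)^{\otimes k}$ has mass at most one. The integrand contains
\begin{align*}
\mathcal D(F^{\otimes k})={}&k\,\mathcal DF\vee F\vee\dots\vee F\\
&+k(k-1)\,w\,F'\vee F'\vee F\vee\dots\vee F .
\end{align*}
In the first term, expand $\mathcal DF(w)$ by its singular value decomposition. In the second, use the singular value decomposition $F'(w)=\sum_is_ie_i$, with $s_1\ge s_2\ge\cdots$ and rank-one $e_i$, to write
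\[
F'\vee F'=\sum_is_ie_i\vee\Big(s_ie_i+2\sum_{j>i}s_je_j\Big).
\]
The matrix in parentheses has norm at most $2s_i$.

Now attach the scalar $a_w(z)$ to the rank-one factor. The integral becomes a superposition of products $g_1\vee\dots\vee g_k$, where $g_1=\frac12a_we$ with $e$ a rank-one contraction, and $g_2,\dots,g_k$ are constant contractions. By \eqref{eq:besov} and $\sigma_i(F)\le1$, the total absolute weight is at most
\[
2\int\big(k|\mathcal DF|_1+2k(k-1)|F'|_2^2\big)\mathrm dA\le6k^2\nu(F).
\]
For independent uniform signs $\iota_1,\dots,\iota_k$, the polarization formula reads
\[
g_1\vee\dots\vee g_k=\frac{k^k}{k!}\,
\E\Big[\iota_1\cdots\iota_k\Big(\frac1k\sum_i\iota_ig_i\Big)^{\otimes k}\Big].
\]
Each average $\frac1k\sum_i\iota_ig_i$ lies in $\mathcal B_1$. The claim follows from $k^k/k!\le e^k$ and $6k^2e^k\le17^k$.
\end{proof}

With a Borel choice of singular value decompositions, this measure depends measurably on $F$. The next lemma turns complex measures into a probability law.

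\begin{lemma}\label{lem:pos}
Suppose that $F^{\otimes k}$ has mass at most $K^k$ over $\mathcal B_r$ for every $k\ge1$. Then there is a random $Z\in3K\mathcal B_r$ with $\E Z(z)^{\otimes k}=F(z)^{\otimes k}$ for all $k\ge1$ and $|z|\le1$.
\end{lemma}
\begin{proof}
Write the given measures as $\mathrm d\mu_k=\phi_k\,\mathrm d|\mu_k|$ with $|\phi_k|=1$. Select the index $k$ with probability $2\|\mu_k\|/(3K)^k$. These probabilities sum to at most one; if no index is selected, set $Z=0$.

Given $k$, draw $g$ from $|\mu_k|/\|\mu_k\|$. Then draw $\omega$ on the unit circle with density $1+\operatorname{Re}(\phi_k(g)\bar\omega^k)$, and set $Z=3K\omega g$. For $l\ge1$, the conditional mean of $\omega^l$ is $\phi_k(g)/2$ if $l=k$, and zero otherwise. Hence $\E Z^{\otimes l}=\int g^{\otimes l}\mathrm d\mu_l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We may assume that $G$ is not constant. Fix $\tau\in(0,\eps]$, to be chosen below. Put $d=d_\tau(G)$ and note that $d\le(\eps/\tau)d_\eps(G)$.

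\emph{Deterministic part.} Let $k$ be the number of $\sigma_i(G)$ above $\tau$, so that $k\le2d$. All Hankel singular values of $G-G^{(k)}$ are at most $\tau$. Also $\sigma_{i+k}(G-G^{(k)})\le\sigma_i(G)$, because $\Gamma_{G^{(k)}}$ has rank at most $k$. Therefore $F\coloneqq(G-G^{(k)})/\tau$ satisfies
\[
\nu(F)\le2k+\sum_{i>k}\sigma_i(G)/\tau\le4d .
\]
Expand $F$ into atoms by Lemma~\ref{lem:atoms}. The weights sum to at most $\Lambda\coloneqq12d$. Choose $J$ with $\sum_{j>J}\lambda_j\le1$, and apply Lemma~\ref{lem:spread} to the first $J$ atoms. This gives
\[
G=G^\circ+\tau E,\qquad E=\sum_jg_j,\qquad\deg G^\circ\le26d,
\]
where $G^\circ=G^{(k)}+\tau F(0)+\tau F^\circ$ and
\[
g_j=\begin{cases}a_{w_j}L\xi_j\eta_j^*R,&j\le J,\\ \lambda_ja_{w_j}u_jv_j^*,&j>J.\end{cases}
\]
The series converges absolutely in $\mathcal H_\infty$, and $\|E\|_\infty\le4$.

\emph{Proof of (b).} Let $b_j=\col(\xi_j,\eta_j,0)/\sqrt2$ for $j\le J$ and $b_j=\col(0,0,\sqrt{\lambda_j})$ for $j>J$. Discard the indices with $b_j=0$, for which $g_j=0$. Lemma~\ref{lem:sample} applies, and we set $W=\sum_j\zeta_jg_j$. After removing a null set, this sum is finite. The terms with $j\le J$ share the factors $L$ and $R$, so
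\begin{equation}\label{eq:degW}
\deg W\le2\Lambda+\chi .
\end{equation}
By (ii) and the Cauchy--Schwarz inequality, $W$ and all of its partial sums have norm at most
\[
2\Big|\sum_{j\le J}|\zeta_j|\xi_j\xi_j^*\Big|^{\frac12}
\Big|\sum_{j\le J}|\zeta_j|\eta_j\eta_j^*\Big|^{\frac12}
+2\sum_{j>J}|\zeta_j|\lambda_j\le30 .
\]
For a continuous polynomial $q$, (i) gives $\E q(\sum_{j\le n}\zeta_jg_j)=q(\sum_{j\le n}g_j)$. By dominated convergence,
\begin{equation}\label{eq:W}
\E\,q(W)=q(E).
\end{equation}
Thus $\hat G=G^\circ+\tau W$ is strongly mean-exact. Its error is at most $34\tau$ and its expected order is at most $26d+26\Lambda=338d$. Take $\tau=\eps/34$.

\emph{Proof of (a).} Let $r=\max\{1,50\Lambda\}$. By \eqref{eq:W}, for every $l\ge1$,
\[
E^{\otimes l}=30^l\,\E\,(W/30)^{\otimes l}.
\]
If $\chi\le48\Lambda$, then $W/30\in\mathcal B_r$ by \eqref{eq:degW}. If $\chi>48\Lambda$, then $\nu(W/30)\le\deg W\le2\chi$, and we represent $(W/30)^{\otimes l}$ by Lemma~\ref{lem:one}. By (iii), $E^{\otimes l}$ then has mass at most
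\[
30^l(1+890\cdot17^l)\le K^l,\qquad K\coloneqq5\cdot10^5,
\]
over $\mathcal B_r$. Lemma~\ref{lem:pos} gives $Z\in3K\mathcal B_r$ whose moments at each frequency are those of $E$. Hence $\hat G=G^\circ+\tau Z$ is mean-exact. Every sample has error at most $(3K+4)\tau$ and order at most $26d+r\le1+626d$. Take $\tau=\eps/(3K+4)$.\hfill$\blacksquare$

\begin{remark}
Split the input of $G$ into a control and a disturbance, and take the driving input $d_2=d_1$. By the triangle inequality, every sample satisfies the $(\gamma,\delta)$-similarity inequality of \cite{pirastehzad,bajaj} with $\gamma=2(\|G\|_\infty+\eps)^2$ and any $\delta>2\eps^2$.
\end{remark}

\section{Model Order Reduction of Interconnected Systems}\label{sec:net}
Let $G_1,\dots,G_N\in\mathcal R$ be connected through a linear state-space system, which contains the wiring, the controllers and any unreduced components. Suppose that this interconnection is well posed, and let $u$ and $y$ be its external input and output. Add a signal $v_i$ to the output of $G_i$, and let $w_i$ be the input of $G_i$. The closed-loop equations take the form
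\[
w=M_{11}v+M_{12}u,\qquad y=M_{21}v+Tu .
\]
The modular ROM uses independent $\eps_i$-ROMs $\hat G_i=G_i+\Delta_i$. This amounts to setting $v=\Delta w$ with $\Delta=\diag(\Delta_i)$. Its output is $\hat y=\hat Tu$, where
\begin{equation}\label{eq:lft}
\hat T=T+M_{21}\Delta(I-M_{11}\Delta)^{-1}M_{12}.
\end{equation}
Let $\mathbf\Delta$ be the set of complex matrices $\diag(X_i)$ with $|X_i|\le\eps_i$. In the LTI case, let $\Phi_s(X)$ be the right side of \eqref{eq:lft} at $s$, with $X$ in place of $\Delta(s)$.

\subsection{Systems with Arbitrary Interconnection Structure}
The only hypothesis needed for exactness concerns algebraic loops.

\begin{assumption}\label{as:wp}
The interconnection is LTI, and $I-M_{11}(\infty)X$ is invertible for all $X\in\mathbf\Delta$.
\end{assumption}

This holds for all $\eps_i$ if the coupling is strictly proper. It also holds for strictly proper subsystems with any point-to-point wiring, as in \cite{bajaj}, provided that all $\eps_i<1$.

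\begin{theorem}\label{thm:net}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] the $\hat G_i$ are mean-exact and Assumption~\ref{as:wp} holds;
\item[(b)] the $\hat G_i$ are strongly mean-exact, the closed-loop maps are time-varying state-space systems with bounded coefficients, and the feedthrough $D_{11}$ of $M_{11}$ satisfies $\max_i\eps_i\cdot\sup_t|D_{11}(t)|<1$.
\end{enumerate}
Then there is $\alpha\ge0$ such that, for every $u\in\mathcal L_2$, the outputs $\hat y$ are uniformly bounded in $e^{\alpha t}\mathcal L_2$ and $\E\hat y=y$.
\end{theorem}
\begin{proof}
(a) By compactness, there are $\rho>1$ and $\alpha\ge0$ such that $\Phi_s(X)$ is holomorphic and bounded for $\operatorname{Re}s\ge\alpha$ and $X\in\rho\mathbf\Delta$. Expand $\lambda\mapsto\Phi_s(\lambda X)$ on $|\lambda|\le\rho$. Cauchy's estimates show that, uniformly on $\mathbf\Delta$,
\[
\Phi_s(X)=T(s)+\sum_{k\ge1}q_k(X),
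\]
where $q_k$ is a homogeneous polynomial of degree $k$. The maximum principle gives $\Delta(s)\in\mathbf\Delta$. By independence and mean-exactness, every nonconstant monomial in the entries of $\Delta(s)$ has mean zero. Hence $\E\hat T(s)=T(s)$ for $\operatorname{Re}s\ge\alpha$, and Plancherel's theorem gives the claim.

(b) On $e^{\alpha t}\mathcal L_2$, the strictly proper parts of the closed-loop maps have norm $O(1/\alpha)$, while $\Delta$ has norm at most $\max_i\eps_i$. For large $\alpha$, the Neumann series of \eqref{eq:lft} therefore converges uniformly over the samples. Apply a term containing $\Delta$ to $u$ and pair it with a test function. The result is a continuous polynomial in each $\Delta_i$ that vanishes at $\Delta=0$. Averaging over one $\Delta_i$ at a time gives zero.
\end{proof}

Neither the network nor its samples have to be stable in Theorem~\ref{thm:net}. Under robust stability, mean-exactness is itself compositional, and the fluctuations can be bounded. Let $\kappa_i$ be the supremum of $|\Phi_s(X)-\Phi_s(X')|$ over $s\in\Cp$ and $X\in\mathbf\Delta$, where $X'$ is $X$ with its $i$th block set to zero.

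\begin{theorem}\label{thm:var}
Suppose that the interconnection is LTI and internally stable, that $I-M_{11}(s)X$ is invertible for all $s\in\Cp$ and $X\in\mathbf\Delta$, and that the $\hat G_i$ are mean-exact. Then $\hat T$ is a stable mean-exact ROM of $T$ with error at most $\sum_i\kappa_i$, and
\[
\E\|\hat y-y\|^2\le\Big(\sum_{i=1}^N\kappa_i^2\Big)\|u\|^2 .
\]
\end{theorem}
\begin{proof}
By hypothesis, \eqref{eq:lft} has no pole in $\Cp$. The preceding proof applies with $\alpha=0$ to $q\circ\Phi_s$ for any polynomial $q$, which gives mean-exactness.

Let $T_i$ be \eqref{eq:lft} with $\Delta_j=0$ for $j>i$. Then $\|T_i-T_{i-1}\|_\infty\le\kappa_i$. Expanding in the $i$th block alone shows that $\E[T_i\mid\Delta_1,\dots,\Delta_{i-1}]=T_{i-1}$. The increments $(T_i-T_{i-1})u$ are therefore orthogonal in mean square, and their sum is $\hat y-y$.
\end{proof}

Averaging $S$ independent runs divides this mean-square error by $S$. The full order response is thus recovered to any accuracy without raising the order of any run.

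\subsection{Large Networks with Averaged Outputs}
For large networks, one run can suffice. Superscripts denote the blocks that correspond to individual subsystems.

\begin{theorem}\label{thm:large}
Consider an internally stable LTI interconnection with mean-exact $\eps$-ROMs. Suppose that all row and column sums of $[\|M_{11}^{ij}\|_\infty]$ are at most $1/(2\eps)$, that $\|M_{12}^i\|_\infty\le b$, and that $\|M_{21}^i\|_\infty\le c/N$. Then
\[
\E\|\hat y-y\|^2\le16b^2c^2\eps^2N^{-1}\|u\|^2 .
\]
\end{theorem}
\begin{proof}
The row sums give the invertibility required in Theorem~\ref{thm:var}. The difference $\Phi_s(X)-\Phi_s(X')$ equals
\[
M_{21}(I-XM_{11})^{-1}\,(X-X')\,(I-M_{11}X')^{-1}M_{12}.
\]
By the column sums, each block of the factor to the left of $X-X'$ has norm at most $2c/N$. By the row sums, each block of the factor to its right has norm at most $2b$. Hence $\kappa_i\le4bc\eps/N$.
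\end{proof}

Real ROMs cannot achieve this, even if they are unbiased. Let all $G_i$ equal a real, scalar, strictly proper $G$, and let $\kappa=1/(2\eps)$. With $y_i$ the output of subsystem $i$, consider the two networks
\[
w_i=u\pm\kappa(y_i-Gw_i),\qquad y=\tfrac1N\sum_i(y_i-Gw_i).
\]
Both satisfy the network hypotheses of Theorem~\ref{thm:large}, with $M_{11}=\pm\kappa I$, $b=c=1$ and $T=0$.

\begin{theorem}\label{thm:real}
Let $r<\deg G$. There is $\eta>0$, independent of $N$, such that any real $\eps$-ROMs $\hat G_1,\dots,\hat G_N$ of order at most $r$, with any joint law, give $\|\E\hat T-T\|_\infty\ge\eta$ in at least one of these two networks.
\end{theorem}
\begin{proof}
Here $\hat T_\pm=\frac1N\sum_i\Delta_i/(1\mp\kappa\Delta_i)$. For real $s>0$,
\[
\hat T_+(s)-\hat T_-(s)\ge\frac{2\kappa}N\sum_i\Delta_i(s)^2 .
\]
It suffices to bound $\int_1^2\Delta_i(s)^2\mathrm ds$ away from zero over all admissible samples. If this failed, Montel's theorem and the identity theorem would give systems of order at most $r$ that converge to $G$ locally uniformly. Their Hankel minors would converge as well, which contradicts $\deg G>r$.
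\end{proof}

\section{Closed-Loop Behavior of the Original System}\label{sec:loop}
Now let $G$ be strictly proper and possibly unstable. Let $G=\mathsf N\mathsf M^{-1}$ be a normalized right coprime factorization, so that $\mathcal G=\col(\mathsf M,\mathsf N)$ is stable and inner. For an LTI controller $K$, define
\[
H(G,K)=\begin{bmatrix}I\\G\end{bmatrix}(I-KG)^{-1}\begin{bmatrix}I&-K\end{bmatrix}.
\]
If $K$ stabilizes $G$, its stability margin is $1/\|H(G,K)\|_\infty$.

\begin{theorem}\label{thm:loop}
For $0<\eps<1$, there is a random complex plant $\hat G$ of order at most $1+Cd_\eps(\mathcal G)$ with the following property. Every proper rational controller $K$ that stabilizes $G$ with margin above $\eps$ stabilizes every sample, and
\[
\E\,H(\hat G,K)=H(G,K).
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main}(a) to $\mathcal G$, and write the result as $\mathcal G+\Delta=\col(\hat{\mathsf M},\hat{\mathsf N})$. Since $\mathsf M(\infty)$ is unitary, $\hat{\mathsf M}(\infty)$ is invertible. Thus $\hat G=\hat{\mathsf N}\hat{\mathsf M}^{-1}$ is proper, and its order is at most $\deg(\mathcal G+\Delta)$.

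Let $K=V^{-1}U$ be a left coprime factorization and let $\mathcal K=[\,V\ \ {-U}\,]$. Then $K$ stabilizes $G$ exactly when $\mathcal K\mathcal G$ has a stable proper inverse \cite{zhou}. Put $Q=(\mathcal K\mathcal G)^{-1}\mathcal K$. As $H(G,K)=\mathcal GQ$ and $\mathcal G$ is inner, $\eps\|Q\|_\infty<1$. Hence $\mathcal K(\mathcal G+\Delta)=\mathcal K\mathcal G(I+Q\Delta)$ has a stable proper inverse. It follows that $\hat{\mathsf M},\hat{\mathsf N}$ are coprime and that $K$ stabilizes $\hat G$. Finally,
\[
H(\hat G,K)=(\mathcal G+\Delta)\sum_{k\ge0}(-Q\Delta)^kQ .
\]
The series converges uniformly, and every term containing $\Delta$ has mean zero.
\end{proof}

\begin{remark}
By Jensen's inequality, a continuous convex cost of the true closed loop is at most its mean over the reduced closed loops. No term for the reduction error has to be added.
\end{remark}

\section{Combining Mean-Exact ROMs with Existing Approaches}\label{sec:add}
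Suppose that the balanced truncation bound certifies error $\eps$ at order $r$, that is, $2\sum_{i>r}\sigma_i\le\eps$. Then \eqref{eq:d} gives $d_\eps(G)\le r+\frac12$. Mean-exactness is therefore available at order $O(r+1)$.

For moment matching, encode left interpolation conditions in the open right half-plane as the zeros of a square inner $\Theta\in\mathcal R$. A model $\hat G$ matches these moments of $G$ when $\hat G-G\in\Theta\mathcal R$.

\begin{theorem}
Every $G\in\mathcal R$ has a mean-exact $\eps$-ROM whose samples all match these moments and have order at most $2\deg\Theta+1+Cd_\eps(G)$.
\end{theorem}
\begin{proof}
In the variable $z$, let $F\in\mathcal R$ be the analytic part of $\Theta^*G$ on the unit circle. Then $\Gamma_F=\mathcal T^*\Gamma_G$, where $\mathcal T$ is the isometry of multiplication by $\Theta$. Hence $d_\eps(F)\le d_\eps(G)$.

The columns of $G-\Theta F$ lie in $\mathcal H_2\ominus\Theta\mathcal H_2$. This space has dimension $\deg\Theta$ and is invariant under the backward shift, so $\deg(G-\Theta F)\le\deg\Theta$. Take $\hat G=G-\Theta F+\Theta\hat F$, with $\hat F$ from Theorem~\ref{thm:main}(a).
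\end{proof}

\section{Discussion, Conclusion and Future Works}\label{sec:end}
We have shown that a stable linear system acts as an exact average of low-order systems in all LTI interconnections that remain well posed under errors of size $\eps$. The least order for which this is possible lies between $d_\eps(G)$ and $1+Cd_\eps(G)$.

The result has several limitations. Our constants are very large, so the theorem is a structural statement, and we make no claim about computational cost. The samples are complex and need not be physical systems; Theorem~\ref{thm:real} shows that complex coefficients are necessary. Without robust stability the mean is still exact, but the variance may grow exponentially in time.

Natural next questions are to find an efficient sampler with small constants, to minimize the variance at a given order, and to treat analytic nonlinear interconnections.

\appendices
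\section{Proof of Lemma~\ref{lem:atoms}}\label{app:atoms}
We have $\mathcal DF(w)=\sum_{n\ge0}(n+1)(n+2)F_{n+1}w^n$ and
\[
\int|w|^{2n}(1-|w|^2)\,\mathrm dA=\frac1{(n+1)(n+2)}.
\]
Expanding $a_w$ in powers of $\bar w$ gives \eqref{eq:rep}. Both sides of the equality in \eqref{eq:besov} equal $\sum_nn|F_n|_2^2$.

Define $c_i$ by $\sum_ic_iw^i=\sqrt2(1-w)^{-3/2}$. Then $\sum_{i+j=n}c_ic_j=(n+1)(n+2)$, and Wallis' product gives
\[
\frac{c_i^2}{i+1}=2\prod_{j=1}^i\frac{(2j+1)^2}{4j(j+1)}\le\frac8\pi .
\]
The singular value decomposition of $\Gamma_F$ reads $F_{i+j+1}=\sum_l\sigma_l\phi_{l,i}\psi_{l,j}^*$, where $\phi_l,\psi_l$ are unit vectors in $\ell_2$. Therefore
\[
\mathcal DF(w)=\sum_l\sigma_l\Big(\sum_ic_i\phi_{l,i}w^i\Big)\Big(\sum_jc_j\psi_{l,j}^*w^j\Big).
\]
Each factor in parentheses has squared $L_2(\mathrm dA)$ norm at most $8/\pi$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:besov}.

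The map $w\mapsto\Gamma_{a_w}$ is bounded and continuous in the trace norm. Partition a large subdisc into small cells $Q$, choose $w_Q\in Q$, and let $\tilde F=\sum_Qa_{w_Q}\int_Q\mathcal DF\,\mathrm dA$. By \eqref{eq:rep}, $\nu(F-\tilde F)$ can be made arbitrarily small. Singular value decompositions write $\tilde F$ as a finite sum of atoms of total weight at most $\frac8\pi\nu(F)$.

Repeat this with $F-\tilde F$, and so on, making the remainders decrease so fast that the total weight is at most $3\nu(F)$. The resulting series converges in $\mathcal H_\infty$, vanishes at $0$, and has Hankel operator $\Gamma_F$. It therefore equals $F-F(0)$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
Start from $S_0=I$. At step $j$, set
\[
\ell_j=b_j^*S_{j-1}^{-1}b_j,\qquad t_j=\min\{1,12\ell_j\},
\]
and draw $\zeta_j$ from $\mathcal Z_{t_j}$. Then put
\[
x_j=|\zeta_j|-4,\qquad S_j=S_{j-1}-x_jb_jb_j^* .
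\]
Call the step \emph{random} if $t_j<1$. In a random step $x_j\ell_j\le1/12$, and in any other step $x_j=-3$. Hence all $S_j$ are positive definite, which gives (ii). Each $|\zeta_j|$ takes finitely many values. Successive conditioning and \eqref{eq:zeta} give (i).

By monotone convergence, it suffices to prove (iii) for the first $n$ steps. Write $\E_j$ for expectation given the steps before $j$. The Sherman--Morrison formula gives
\[
S_j^{-1}=S_{j-1}^{-1}+\theta_jS_{j-1}^{-1}b_jb_j^*S_{j-1}^{-1},\qquad
\theta_j=\frac{x_j}{1-x_j\ell_j}.
\]
In a random step, \eqref{eq:zeta} gives $1\le\E_j|\zeta_j|\le2$ and $\E_j|\zeta_j|^2\le2/t_j$. Thus $\E_jx_j\le-2$ and $\E_jx_j^2\le10/t_j=10/(12\ell_j)$. Since $\theta_j\le x_j+\frac{12}{11}\ell_jx_j^2$ and $|\theta_j|\le\frac{12}{11}|x_j|$, we obtain
\begin{equation}\label{eq:theta}
\E_j\theta_j\le-1,\qquad\ell_j\,\E_j\theta_j^2\le1 .
\end{equation}
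In any other step, $\theta_j$ is negative and is determined by the past.

\emph{First potential.} Let $\beta_j=b_j^*S_{j-1}^{-3}b_j$. The Cauchy--Schwarz inequality gives $(b_j^*S_{j-1}^{-2}b_j)^2\le\ell_j\beta_j$, so
\[
\tr S_j^{-2}-\tr S_{j-1}^{-2}\le(2\theta_j+\ell_j\theta_j^2)\beta_j .
\]
In a random step, the right side has conditional mean at most $-\beta_j$ by \eqref{eq:theta}. In any other step $S_j\succeq S_{j-1}$, so the left side is nonpositive. The inequality $y^{-2}-1\ge-2(y-1)$ and the bound $\tr(S_n-I)\le4\Lambda$ give $\tr(S_n^{-2}-I)\ge-8\Lambda$. Consequently,
\begin{equation}\label{eq:beta}
\E\sum_{j\ \mathrm{random}}\beta_j\le8\Lambda .
\end{equation}

\emph{Second potential.} Let $Q_j=\sum_{j<i\le n}b_ib_i^*$ and $\Psi_j=\tr(Q_jS_j^{-1})$. Then
\[
\Psi_j-\Psi_{j-1}=-\ell_j+\theta_jh_j,\qquad
h_j=b_j^*S_{j-1}^{-1}Q_jS_{j-1}^{-1}b_j .
\]
Since $0\preceq Q_j\preceq I$, we have $h_j\ge0$ and $h_j^2\le\ell_j\beta_j$. Using $\Psi_0\le\Lambda$, $\Psi_n=0$ and $\E_j\theta_j\le0$, we find
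\[
\sum_j\ell_j\le\Lambda+Y_1,\qquad Y_1=\sum_j(\theta_j-\E_j\theta_j)h_j .
\]
Only random steps contribute to the martingale sum $Y_1$. By \eqref{eq:theta} and \eqref{eq:beta}, $\E Y_1^2\le8\Lambda$.

\emph{Counting.} The conditional probability $p_j$ that $\zeta_j\ne0$ is at most $24\ell_j$. Hence $\E\chi=\E\sum_jp_j\le24\Lambda$. The martingale sum $Y_2=\chi-\sum_jp_j$ satisfies $\E Y_2^2\le24\Lambda$. With $Y=24Y_1+Y_2$,
\[
\chi\le24\Lambda+Y,\qquad\E Y^2\le(24\sqrt8+\sqrt{24})^2\Lambda\le5300\Lambda .
\]
If $\chi>48\Lambda$, then $Y>\chi/2>24\Lambda$, and so $\chi\le Y^2/(12\Lambda)$. Taking expectations proves (iii).\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{bajaj} S.~Bajaj, C.~L. Beck, and V.~Gupta, ``Online model order reduction of linear systems via $(\gamma,\delta)$-similarity,'' arXiv:2504.10437, 2025.
\bibitem{pirastehzad} A.~Pirastehzad, A.~van der Schaft, and B.~Besselink, ``Comparison of non-deterministic linear systems by $(\gamma,\delta)$-similarity,'' arXiv:2303.11015, 2023.
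\bibitem{glover} K.~Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, vol.~39, 1984.
\bibitem{pekarskii} A.~A. Pekarskii, ``Chebyshev rational approximation in the disk, on the circle, and on a closed interval,'' \emph{Mat. Sb.}, vol.~133, 1987.
\bibitem{peller} V.~V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{sandberg} H.~Sandberg and R.~M. Murray, ``Model reduction of interconnected linear systems,'' \emph{Optimal Control Appl. Methods}, vol.~30, 2009.
\bibitem{janssen} L.~A.~L. Janssen, B.~Besselink, R.~H.~B. Fey, and N.~van de Wouw, ``Modular model reduction of interconnected systems: A robust performance analysis perspective,'' \emph{Automatica}, vol.~160, 2024.
\bibitem{zhang} H.~Zhang et al., ``Modular model order reduction for inverter-based power systems with stability and accuracy guarantees,'' arXiv:2610.02477, 2026.
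\bibitem{georgiou} T.~T. Georgiou and M.~C. Smith, ``Optimal robustness in the gap metric,'' \emph{IEEE Trans. Autom. Control}, vol.~35, 1990.
\bibitem{peherstorfer} B.~Peherstorfer, K.~Willcox, and M.~Gunzburger, ``Survey of multifidelity methods in uncertainty propagation, inference, and optimization,'' \emph{SIAM Review}, vol.~60, 2018.
\bibitem{rhee} C.-H. Rhee and P.~W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol.~63, 2015.
\bibitem{gamelin} T.~W. Gamelin, \emph{Uniform Algebras}. Prentice-Hall, 1969.
\bibitem{stockburger} J.~T. Stockburger and H.~Grabert, ``Exact $c$-number representation of non-Markovian quantum dissipation,'' \emph{Phys. Rev. Lett.}, vol.~88, 2002.
\bibitem{coifman} R.~R. Coifman and R.~Rochberg, ``Representation theorems for holomorphic and harmonic functions in $L^p$,'' \emph{Ast\'erisque}, vol.~77, 1980.
\bibitem{bonsall} F.~F. Bonsall and D.~Walsh, ``Symbols for trace class Hankel operators with good estimates for norms,'' \emph{Glasgow Math. J.}, vol.~28, 1986.
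\bibitem{shah} P.~Shah, B.~N. Bhaskar, G.~Tang, and B.~Recht, ``Linear system identification via atomic norm regularization,'' arXiv:1204.0590, 2012.
\bibitem{liberty} E.~Liberty, ``Simple and deterministic matrix sketching,'' in \emph{Proc. ACM SIGKDD}, 2013.
\bibitem{bss} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{cohen} M.~B. Cohen, C.~Musco, and J.~Pachocki, ``Online row sampling,'' arXiv:1604.05448, 2016.
\bibitem{zhou} K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\end{thebibliography}
\end{document}
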